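\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmicx, algpseudocode}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\grad}{\operatorname{grad}}

\title{Accelerated convergence of the memoryless\\ spectral-scaling BFGS method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The memoryless BFGS method leaves two scalars to be chosen at each iteration: a scaling parameter and a step size.
This paper shows that these two scalars suffice to make it an optimal first-order method.
Without changing the update formula or the secant pair, we obtain the rate $O(k^{-2})$ for smooth strictly convex functions, and the iteration bound $O(\sqrt\kappa\log(1/\varepsilon))$ for strongly convex functions with condition number $\kappa$.
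If every step must decrease the objective function, we obtain $O(k^{-3/2})$ and $O(\kappa^{2/3}\log(1/\varepsilon))$.
The same descent method attains the optimal rates when the parameter $\xi$ of the Kou--Dai modification is fixed at any value in $(1,2]$, just outside its usual range $[0,1]$.
The linear rates of the descent method also hold near a nondegenerate minimizer on a Riemannian manifold, for every retraction and vector transport.
\end{abstract}

\section{Introduction}\label{sec:introduction}
The memoryless BFGS method of Shanno \cite{shanno} applies one BFGS update to a multiple of the identity at each iteration.
It is the limited-memory BFGS method \cite{liu} with a single stored pair.
Kou and Dai \cite{kou} multiplied one term of its search direction by a parameter $\xi\in[0,1]$, where $\xi=1$ gives the original method.
Nakayama \cite{nakayama} carried this modification over to the spectral-scaling Broyden family.
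Narushima et al.\ \cite{narushima} studied the memoryless family on Riemannian manifolds, and Sakai and Iiduka \cite{sakai} studied the modified family there.
The last paper is our starting point.

The analyses in \cite{liu,sakai} bound the angle between the search direction and the negative gradient.
This proves convergence, but it cannot show that a method is faster than steepest descent.
For a strongly convex function with condition number $\kappa$, steepest descent needs $O(\kappa)$ iterations to halve the optimality gap.
The optimal order is $\sqrt\kappa$ \cite{nemirovski,nesterov}.
We ask whether the parameters left free in \cite{sakai} can be chosen so as to close this gap.

Earlier results suggest a negative answer.
Under exact line searches, neither the scaling nor $\xi$ affects the iterates, and the memoryless BFGS method becomes the Polak--Ribi\`ere--Polyak conjugate gradient method.
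Classical nonlinear conjugate gradient methods can be as slow as steepest descent \cite{nemirovski}; see also Das Gupta et al.\ \cite{dasgupta}.
Kuruzov, Dorofeev and Gasnikov \cite{kuruzov} showed that even exact minimization over the plane of the gradient and the previous step is not accelerated.
Ma and Zhang \cite{ma} showed that no predetermined parameters give the heavy-ball method the rate $O(k^{-2})$.
Karimi and Vavasis \cite{karimi} did obtain an optimal conjugate gradient method, by switching to Nesterov's iteration when a progress test fails.

We show that the answer is positive and that no switching is needed.
Every search direction after the first is given by the formula of \cite{sakai}, with the BFGS parameter and the unregularized secant pair.
\begin{itemize}
\item For $\xi=1$, a choice of scaling parameters and positive step sizes attains the optimal rates (Theorem \ref{thm:optimal}). Some steps increase the objective function.
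\item For $\xi\in[1,2]$, another choice decreases the objective function at every step and halves the gap within
\begin{align}\label{eq:K}
O\Bigl(\min\bigl\{\kappa^{2/3},\sqrt{\kappa/(\xi-1)}\bigr\}\Bigr)
\end{align}
iterations (Theorem \ref{thm:descent}).
\item The bound \eqref{eq:K} holds locally on Riemannian manifolds (Theorem \ref{thm:manifold}).
\end{itemize}
To our knowledge, these are the first worst-case bounds for the memoryless BFGS method on non-quadratic functions that are of better order than those of steepest descent.
Table \ref{tab:results} compares them with earlier results.

The closest result in spirit is that of Altschuler and Parrilo \cite{altschuler}, who reduced the exponent of $\kappa$ for gradient descent to about $0.786$ by the choice of step sizes alone.
Our first algorithm borrows the idea of keeping the auxiliary point of an accelerated method on the search line, together with the usual potential function, from line-search forms of Nesterov's method \cite{relaxation,drori}.
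The new point is that BFGS updates can reach suitable lines.
The second algorithm uses runs of increasingly short steps.
Its analysis combines a new recursion, \eqref{eq:Y} below, with a distance identity familiar from inexact proximal methods \cite{solodov}.

Our bounds count iterations, and we assume that the one-dimensional equations in the line searches are solved exactly.
The rules use the Lipschitz constant of the gradient and, for the linear rates, $\kappa$.
The constants are large, and some of the BFGS matrices can be nearly singular.
Thus the results determine what the method can achieve in principle, and we make no claim about practical performance.

Section \ref{sec:preliminaries} fixes the notation.
Section \ref{sec:method} describes the directions that the method can produce and states the two algorithms.
Section \ref{sec:analysis} proves the rates, and Section \ref{sec:conclusion} lists the remaining questions.

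\begin{table}[htbp]
\caption{Guarantees for memoryless methods. The bounds are numbers of iterations needed to halve the optimality gap.\label{tab:results}}
\centering\small
\begin{tabular}{lcc}
\toprule
 & Euclidean & Riemannian\\
\midrule
\begin{tabular}{@{}l@{}}previous studies,\\ Wolfe steps\end{tabular}
 & \begin{tabular}{@{}c@{}}convergence \cite{kou,nakayama},\\ unaccelerated linear rate \cite{liu}\end{tabular}
 & convergence \cite{narushima,sakai}\\
\midrule
this work, $\xi=1$ & $O(\sqrt\kappa)$ & ---\\
this work, $\xi=1$, descent & $O(\kappa^{2/3})$ & $O(\kappa^{2/3})$, locally\\
this work, fixed $\xi\in(1,2]$, descent & $O(\sqrt\kappa)$ & $O(\sqrt\kappa)$, locally\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical preliminaries}\label{sec:preliminaries}
Let $M$ be a finite-dimensional Riemannian manifold.
We omit base points from inner products and norms, and we follow the terminology of \cite{absil}.

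\begin{definition}
A retraction is a smooth map $R:TM\to M$ whose restrictions $R_x$ to $T_xM$ satisfy $R_x(0)=x$ and $\mathrm{D}R_x(0)=\mathrm{id}$.
A vector transport for $R$ is a smooth family of linear maps $\mathcal T_\eta:T_xM\to T_{R_x(\eta)}M$, $\eta\in T_xM$, with $\mathcal T_0=\mathrm{id}$.
\end{definition}

To minimize $f:M\to\mathbb R$, we use the iteration $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$, where $\alpha_k>0$.
We write $g_k=\grad f(x_k)$ and call $\eta_k$ a descent direction if $\ip{g_k}{\eta_k}<0$.
An algorithm stops if it finds a point with zero gradient on the current search curve.
In Euclidean space, $R_x(\eta)=x+\eta$ and $\mathcal T_\eta=\mathrm{id}$.

A convex function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient satisfies, for all $x$ and $x'$,
\begin{gather}
0\le f(x')-f(x)-\ip{\nabla f(x)}{x'-x}\le\tfrac L2\nm{x'-x}^2,\label{eq:smooth}\\
\nm{\nabla f(x')-\nabla f(x)}^2\le L\ip{\nabla f(x')-\nabla f(x)}{x'-x},\label{eq:coco}
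\end{gather}
and $\nm{\nabla f(x)}^2\le2L(f(x)-\inf f)$; see \cite[Theorem 2.1.5]{nesterov}.
If $f$ is also $\mu$-strongly convex with minimizer $x^*$, we set $\kappa=L/\mu$ and have
\begin{align}\label{eq:growth}
\nm{x-x^*}^2\le\tfrac2\mu\bigl(f(x)-f(x^*)\bigr).
\end{align}

\section{Memoryless spectral-scaling BFGS method}\label{sec:method}
Consider a step of size $\alpha$ from a point $x$ with gradient $g$ along a direction $\eta$. Let
\begin{align*}
x^+=R_x(\alpha\eta),\quad g^+=\grad f(x^+),\quad
s=\mathcal T_{\alpha\eta}(\alpha\eta),\quad y=g^+-\mathcal T_{\alpha\eta}(g).
\end{align*}
All of our steps satisfy $\ip sy>0$. We define
\begin{align*}
\rho=\frac{\ip{s}{g^+}}{\ip sy},\qquad
\beta=\frac{\ip{g^+-\rho y}{y}}{\ip sy}.
\end{align*}
For a convex function on $\mathbb R^d$, $\rho$ is negative if the step stops before the minimizer on the line and positive if it passes that minimizer.

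In the notation of \cite{sakai}, take $\phi=1$ and $z=y$. The next direction is then
\begin{align}\label{eq:family}
\eta^+=\Bigl(\gamma\beta-\frac\rho\tau\Bigr)s-\gamma(g^+-\xi\rho y),
\end{align}
with sizing parameter $\gamma>0$ and spectral-scaling parameter $\tau>0$.
For $\xi=1$ and $M=\mathbb R^d$, this is $\eta^+=-Hg^+$ with the positive definite matrix
\begin{align*}
H=\gamma\Bigl(I-\frac{sy^\top}{s^\top y}\Bigr)\Bigl(I-\frac{ys^\top}{s^\top y}\Bigr)+\frac1\tau\frac{ss^\top}{s^\top y}.
\end{align*}
The matrix $\tau H$ is the ordinary BFGS update of $\gamma\tau I$.
Hence, up to a positive factor that can be absorbed in the step size, the case $\xi=1$ is the ordinary memoryless BFGS method with scaling $\gamma\tau$.

\subsection{Admissible search directions}
It is convenient to prescribe the coefficient of $s$ in place of $\tau$, and to write
\begin{align}\label{eq:direction}
\eta^+=\sigma s-\gamma(g^+-\xi\rho y).
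\end{align}

\begin{definition}
A pair $(\sigma,\gamma)\in\mathbb R\times(0,\infty)$ is admissible for a step if $\rho(\gamma\beta-\sigma)>0$, or if $\rho=\gamma\beta-\sigma=0$.
\end{definition}

\begin{proposition}\label{prop:admissible}
\emph{(i)} If $(\sigma,\gamma)$ is admissible, then \eqref{eq:direction} equals \eqref{eq:family} for some $\tau>0$.

\emph{(ii)} Fix $\gamma>0$. Suppose that $\rho$, $\beta$ and $\sigma$ depend continuously on $\alpha$ near $\bar\alpha$, and that $\rho$ has the sign of $\alpha-\bar\alpha$.
Then every neighborhood of $\bar\alpha$ contains a step size for which $(\sigma,\gamma)$ is admissible.
\end{proposition}
\begin{proof}
For (i), take $\tau=\rho/(\gamma\beta-\sigma)$ if $\rho\ne0$, and $\tau=1$ otherwise.
For (ii), take $\alpha=\bar\alpha$ if $\gamma\beta-\sigma$ vanishes at $\bar\alpha$.
Otherwise $\gamma\beta-\sigma$ has a constant sign near $\bar\alpha$, and we take $\alpha$ on the side where $\rho$ has that sign.
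\end{proof}

Thus an exact step leaves no choice of $\sigma/\gamma$, whereas an almost exact step on the proper side permits any value.

\subsection{Proposed algorithms}
Algorithm \ref{alg:optimal} works in $\mathbb R^d$ with $\xi=1$.
It keeps an auxiliary point $w_i$ on the search line $\ell_i$ and passes from $\ell_i$ to $\ell_{i+1}$ in a round of at most three iterations.
The step sizes and parameters for line \ref{line:steer} are given in the proof of Proposition \ref{prop:round}.

\begin{algorithm}[htbp]
\caption{Memoryless BFGS method with optimal rates.\label{alg:optimal}}
\begin{algorithmic}[1]
\Require $x_0\in\mathbb R^d$, $L>0$.
\State Set $h=1/(16L)$, $\eta_0=-g_0$ and $w_0=x_0$.
\For{rounds $i=0,1,\dots$}
\State Let $x$ and $\eta$ be the current iterate and direction, and $\ell_i=x+\mathbb R\eta$.
\State Find the minimizer $\bar x_i$ of $f$ on $\ell_i$, and set
\[
\bar g=\nabla f(\bar x_i),\quad b_i=\frac{i+16}{256L},\quad q=\frac h{b_i}(w_i-\bar x_i),\quad E=\frac h2\nm{\bar g}^2.
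\]
\If{$\ip{\nabla f(\bar x_i+q)}{q}\le E$}
\State Set $p=\bar x_i$ and $v=\bar g$. The route is $(p)$.
\Else
\State Find $\hat x=\bar x_i+\vartheta q$, $0<\vartheta<1$, with $\ip{\nabla f(\hat x)}q=E$. Set $p=\bar x_i-q$.
\State Let $v$ be the convex combination of $\nabla f(p)$ and $\nabla f(\hat x)$ with $v\perp q$.
\State The route is $(\hat x,p)$ if $\ip{x-\bar x_i}q<0$, and $(p,\hat x,p)$ otherwise.
\EndIf
\State\label{line:steer} Perform one iteration \eqref{eq:family} per route point, so accurately that $f$ at each new iterate exceeds $f$ at its route point by at most $E$, and
\[
\min_{\ell_{i+1}}f\le f(\bar x_i)-\frac h4\nm{\bar g}^2,\qquad
\operatorname{dist}(w_i-b_iv,\ell_{i+1})\le\frac{\nm{\nabla f(w_0)}}{2^{i+2}L}.
\]
\State Let $w_{i+1}$ be the orthogonal projection of $w_i-b_iv$ onto $\ell_{i+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:descent} is a descent method on $M$ for $\xi\in[1,2]$.
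Its iterations form \emph{blocks}, each consisting of zero or more short steps followed by one almost exact step.
Consecutive blocks form \emph{cycles}.
Each cycle has a nominal length $N\ge10^4$, which determines
\begin{align}\label{eq:parameters}
n=\min\Bigl\{\bigl\lceil18\sqrt N\bigr\rceil,\ 1+\Bigl\lceil\frac{15}{\xi-1}\Bigr\rceil\Bigr\},\qquad
b=\frac{N}{10^4nL}.
\end{align}
Here and below, division by $\xi-1=0$ gives $\infty$.
Note that $16\le n\le N$.
A block has at most $n$ iterations, so a cycle has at most $N$ blocks and between $N$ and $2N$ iterations.

\begin{algorithm}[htbp]
\caption{Accelerated memoryless descent method.\label{alg:descent}}
\begin{algorithmic}[1]
\Require $x_0\in M$, $\xi\in[1,2]$, $L>0$, integer cycle lengths $N_0,N_1,\ldots\ge10^4$.
\State Define $n$ and $b$ by \eqref{eq:parameters} with $N=N_0$. Set $\eta_0=-bg_0$ and $j=1$.
\For{$k=0,1,\dots$}
\State For a step $\alpha\eta_k$ from $x_k$, define $\eta^+$ by \eqref{eq:direction} with $\sigma=(1-\alpha)/\alpha$, $\gamma=b$.
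\State Find a trial step size with $\rho=-j/\xi$, and let $\tilde f$ be its value $f(x^+)$.
\If{$j<n$, $(\sigma,b)$ is admissible for the trial step, and $\ip{g^+}{\eta^+}<0$}
\State Accept the trial step and set $j\gets j+1$.
\Else
\State If this is at least the $N$-th iteration of the cycle, end the cycle: use $\sigma=0$, and replace $N$, $n$ and $b$ by their values for the next cycle.
\State\label{line:long} Accept a step for which $(\sigma,b)$ is admissible, $f(x^+)\le\tilde f$, and
\[
b\xi\lvert\rho\rvert\nm y\le\frac{\nm{g^+}}{LN},\qquad
\bigl\lvert\ip{g^+}{\eta^+}+b\nm{g^+}^2\bigr\rvert\le\frac b2\nm{g^+}^2.
\]
\State End the block and set $j\gets1$.
\EndIf
\State Set $x_{k+1}=x^+$ and $\eta_{k+1}=\eta^+$ for the accepted step.
\EndFor
\end{algorithmic}
\end{algorithm}

By construction and Proposition \ref{prop:admissible}(i), each $\eta_{k+1}$ in Algorithm \ref{alg:descent} is a descent direction of the form \eqref{eq:family}.
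Both algorithms store a fixed number of vectors.

\section{Convergence analysis}\label{sec:analysis}
In Sections \ref{sec:optimal} and \ref{sec:descent} we make the following assumption.
The letter $C$ denotes absolute constants.

\begin{assumption}\label{asm:convex}
The function $f:\mathbb R^d\to\mathbb R$ is strictly convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$.
\end{assumption}

The level sets of such a function are bounded, it has a unique minimizer on every line, and $\ip sy>0$ for every step. We set
\begin{align*}
f^*=f(x^*),\qquad D=\max\{\nm{x-x^*}:f(x)\le f(x_0)\}.
\end{align*}

\subsection{Optimal rates for the BFGS formula}\label{sec:optimal}
\begin{proposition}\label{prop:round}
Under Assumption \ref{asm:convex}, every round of Algorithm \ref{alg:optimal} can be carried out with positive step sizes and $\gamma,\tau>0$. Moreover,
\begin{align}\label{eq:cut}
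\nm{v-\bar g}\le\tfrac14\nm{\bar g},\qquad
\ip v{w_i-x^*}\ge f(\bar x_i)-f^*-2E.
\end{align}
\end{proposition}
\begin{proof}
We drop the index $i$. Note that $h\le b$ and $LE=\nm{\bar g}^2/32$, and that $\bar g$ and $v$ are orthogonal to $\ell$.
Let $\ell'$ be the line through $p$ and $w-bv$.
In each case we prove \eqref{eq:cut} and two further facts:
\begin{itemize}
\item[(a)] $\ell'$ contains a point at which $f<f(\bar x)-\frac h4\nm{\bar g}^2$;
\item[(b)] the iterates can be made arbitrarily close to the route, and the last direction arbitrarily close to $w-bv-p$.
\end{itemize}
By continuity, (a) and (b) imply the requirements of line \ref{line:steer}.
All directions are descent directions because $H$ is positive definite. In particular, $x\ne\bar x$.

\emph{Case 1: $\ip{\nabla f(\bar x+q)}q\le E$.}
Here $v=\bar g$, and \eqref{eq:cut} follows from convexity.
By \eqref{eq:smooth} and \eqref{eq:coco}, we have $f(\bar x+q)\le f(\bar x)+E$ and $\nm{\nabla f(\bar x+q)-\bar g}^2\le LE$.
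The line $\ell'$ contains $\bar x+q-h\bar g$, and \eqref{eq:smooth} gives
\begin{align*}
f(\bar x+q-h\bar g)\le f(\bar x)+h\nm{\bar g}^2\Bigl(\frac12-1+\frac1{\sqrt{32}}+\frac1{32}\Bigr)
<f(\bar x)-\frac h4\nm{\bar g}^2.
\end{align*}
For (b), define $\sigma$ by $w-\bar x=\sigma(\bar x-x)$, and apply Proposition \ref{prop:admissible}(ii) to the pair $(\sigma,b)$ at the exact step.

\emph{Case 2: $\ip{\nabla f(\bar x+q)}q>E$.}
The point $\hat x$ exists by the intermediate value theorem.
Let $E'=-\ip{\nabla f(p)}q>0$ and $\pi=E/(E+E')$. Then
\begin{align*}
v=\pi\nabla f(p)+(1-\pi)\nabla f(\hat x),\qquad \pi E'+(1-\pi)E\le2E.
\end{align*}
By \eqref{eq:coco}, $\nm{\nabla f(p)-\bar g}^2\le LE'$ and $\nm{\nabla f(\hat x)-\bar g}^2\le LE$.
Hence $\nm{v-\bar g}^2\le2LE=\nm{\bar g}^2/16$.
Since $f(p),f(\hat x)\ge f(\bar x)$, convexity gives
\begin{align*}
\ip{\nabla f(p)}{\bar x-x^*}\ge f(\bar x)-f^*-E',\qquad
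\ip{\nabla f(\hat x)}{\bar x-x^*}\ge f(\bar x)-f^*-E.
\end{align*}
Averaging these inequalities and using $\ip v{w-\bar x}=0$ proves \eqref{eq:cut}.

The line $\ell'$ contains $\bar x-h'v$, where $h'=hb/(h+b)\in[h/2,h]$. Fact (a) follows from
\begin{align*}
f(\bar x-h'v)\le f(\bar x)-h'\nm{\bar g}^2\Bigl(\frac34-\frac1{32}\cdot\frac{25}{16}\Bigr)
<f(\bar x)-\frac h4\nm{\bar g}^2.
\end{align*}

It remains to prove (b).
Each step of the route crosses $\bar x$, so it has $\rho>0$, and the first has a positive step size.
At a route point other than the last, the pair $(-1,\gamma)$ is admissible for all small $\gamma>0$, and its direction tends to $-s$ as $\gamma\to0$.
We use the positive step size that reaches the next route point in this limit.

For the last step of the exact route, from $\hat x$ to $p$, we have
\begin{align*}
s=-(1+\vartheta)q,\quad \ip sy=(1+\vartheta)(E+E'),\quad \rho=1-\pi,\quad g^+-\rho y=v.
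\end{align*}
Therefore $w-bv-p$ is the direction \eqref{eq:direction} with $\gamma=b$ and
\begin{align*}
\sigma=-\frac{1+b/h}{1+\vartheta}<-\frac b{2h}.
\end{align*}
By \eqref{eq:coco},
\begin{align*}
h\lvert\beta\rvert\le\frac{h\nm v\nm y}{\ip sy}\le h\nm v\sqrt{\frac LE}\le\frac54\sqrt{2Lh}<\frac12.
\end{align*}
Thus $\rho(b\beta-\sigma)>0$.
This inequality is strict, so the same pair $(\sigma,b)$ is admissible at the last iterate when the earlier values of $\gamma$ in the round are small enough.
This proves (b).
\end{proof}

\begin{theorem}\label{thm:optimal}
Suppose that Assumption \ref{asm:convex} holds.
\begin{itemize}
\item[\emph{(i)}] The iterates of Algorithm \ref{alg:optimal} satisfy $f(x_k)-f^*\le CLD^2/k^2$ for all $k\ge1$.
\item[\emph{(ii)}] Let $f$ be $\mu$-strongly convex. After every $\lceil56\sqrt\kappa\rceil$ rounds, reset $i$ to $0$ and move $w_0$ to the minimizer on the current line, keeping the iterate and the direction.
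Then, for $0<\varepsilon<1$, an iterate with $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ is reached within $C\sqrt\kappa\log(2/\varepsilon)$ iterations.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\delta_i=f(\bar x_i)-f^*$ and $B_i=(i+15)^2/(256L)$.
Then $B_{i+1}=16b_i^2/h$ and $B_{i+1}-2b_i\le B_i$.
By \eqref{eq:cut}, $h\le b_i$ and line \ref{line:steer},
\begin{align*}
\nm{w_i-b_iv-x^*}^2
&\le\nm{w_i-x^*}^2-2b_i\delta_i+\bigl(2b_ih+\tfrac{25}{16}b_i^2\bigr)\nm{\bar g}^2\\
&\le\nm{w_i-x^*}^2-2b_i\delta_i+B_{i+1}(\delta_i-\delta_{i+1}).
\end{align*}
Set $\Phi_i=\nm{w_i-x^*}^2+B_i\delta_i$.
The last inequality, the triangle inequality and $\nm{\nabla f(w_0)}\le L\nm{w_0-x^*}$ give
\begin{align*}
\sqrt{\Phi_{i+1}}\le\sqrt{\Phi_i}+2^{-i-2}\nm{w_0-x^*}.
\end{align*}
Since $w_0\in\ell_0$, we have $\delta_0\le\frac L2\nm{w_0-x^*}^2$, and so $\sqrt{\Phi_0}\le1.2\nm{w_0-x^*}$.
Hence $\Phi_i\le3\nm{w_0-x^*}^2$ for all $i$. In particular,
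\begin{align}\label{eq:lines}
\delta_i\le\frac{768L\nm{w_0-x^*}^2}{(i+15)^2}.
\end{align}

(i) The values $f(\bar x_i)$ decrease and are below $f(x_0)$, so $\nm{w_i-\bar x_i}\le3D$.
Every route point of round $i$ lies on $\ell_i$ within $\nm q\le48D/(i+16)$ of $\bar x_i$.
Also, $E\le hL\delta_i=\delta_i/16$.
By \eqref{eq:smooth} and \eqref{eq:lines}, an iterate $x_k$ produced in round $i$ satisfies
\begin{align*}
f(x_k)-f^*\le\frac{17}{16}\delta_i+\frac L2\nm q^2\le\frac{2000LD^2}{(i+15)^2}.
\end{align*}
Since $k\le3(i+1)$, this proves (i).

(ii) By \eqref{eq:growth} and \eqref{eq:lines}, $f(w_0)-f^*$ is at least halved from one reset to the next.
The round after a reset has $q=0$, so its iterate satisfies $f(x_k)-f^*\le\frac{17}{16}(f(w_0)-f^*)$.
\end{proof}

The iterates lie in $x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$.
For methods with this property, the orders $k^{-2}$ and $\sqrt\kappa\log(1/\varepsilon)$ cannot be improved in high dimension, even on quadratic functions \cite{nemirovski,nesterov}.

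\subsection{Rates for the descent method}\label{sec:descent}
Algorithm \ref{alg:descent} is well defined under Assumption \ref{asm:convex}.
Indeed, let $\varphi(\alpha)=f(x_k+\alpha\eta_k)$, and let $\bar\alpha$ be its minimizer.
Then $\rho=\varphi'(\alpha)/(\varphi'(\alpha)-\varphi'(0))$ increases from $-\infty$ and changes sign at $\bar\alpha$.
So the trial step exists, and $\varphi(\bar\alpha)<\tilde f<f(x_k)$.
The three inequalities in line \ref{line:long} hold strictly at $\bar\alpha$, unless the gradient vanishes there.
Proposition \ref{prop:admissible}(ii) then supplies an acceptable step.
In particular, $f$ decreases at every iteration.

We now fix a block and renumber its iterates as $x_1,\dots,x_J$, so that the index equals the counter $j$.
Let $x_{J+1}$ be the first iterate of the next block.
Let $x_j^+$, $g_j^+$ and $\eta_j^+$ belong to the trial step from $x_j$; for $j<J$, they equal $x_{j+1}$, $g_{j+1}$ and $\eta_{j+1}$. Set
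\begin{gather*}
s_j=x_j^+-x_j,\qquad y_j=g_j^+-g_j,\qquad r_j=\frac j{j+\xi},\\
w=x_1+\eta_1+bg_1,\qquad w^+=x_J+\eta_J.
\end{gather*}
The rules of the algorithm give the following relations.
\begin{itemize}
\item[(R1)] We have $f(x_{J+1})\le f(x_J^+)$ and, for $1\le j\le J$,
\begin{gather*}
\ip{g_j^+}{\eta_j}=r_j\ip{g_j}{\eta_j},\qquad
\ip{g_j^+}{s_j}=r_j\ip{g_j}{s_j}\le0,\\
\eta_j^+=\eta_j-s_j-b(g_j^++jy_j).
\end{gather*}
\item[(R2)] If $J<n$, then
\begin{align*}
\ip{\eta_J-s_J}{y_J}\le b\ip{g_J^++(J/\xi)y_J}{y_J}\quad\text{or}\quad\ip{g_J^+}{\eta_J^+}\ge0.
\end{align*}
\item[(R3)] We have $\lvert\ip{g_1}{\eta_1}+b\nm{g_1}^2\rvert\le\frac b2\nm{g_1}^2$.
The point $w$ lies within $\nm{g_1}/(LN)$ of $x_1$ if the block is the first of its cycle.
Otherwise it lies within that distance of the point $w^+$ of the preceding block.
\end{itemize}
The next two propositions use only Assumption \ref{asm:convex}, relations (R1)--(R3), and the bounds on the lengths of blocks and cycles.
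This will matter in Section \ref{sec:manifold}.

\begin{proposition}\label{prop:block}
Let $\Delta=f(x_1)-f(x_{J+1})$. Then
\begin{align*}
\nm{w^+-x^*}^2\le\nm{w-x^*}^2-2bJ(f(x_J)-f^*)+\frac{bN}8\Delta+\frac J{16N}\nm{w-x_J}^2.
\end{align*}
\end{proposition}
\begin{proof}
Write $g=g_J$, $m_j=-\ip{g_j}{\eta_j}$, $a_j=-\ip{g_j}{s_j}\ge0$ and $\Delta_j=f(x_j)-f(x_j^+)$.
By (R1), $\ip{s_j}{y_j}=(1-r_j)a_j=(\xi/j)r_ja_j$. Convexity and \eqref{eq:coco} therefore give
\begin{align}\label{eq:step}
r_ja_j\le\Delta_j,\qquad j\nm{y_j}^2\le2L\Delta_j,\qquad\sum_{j=1}^J\Delta_j\le\Delta.
\end{align}

\emph{Step 1: a distance identity.}
Since $g_j^++jy_j=(j+1)g_j^+-jg_j$, the point $x_j+\eta_j+bjg_j$ does not depend on $j\le J$.
Thus $w^+=w-bJg$. Define
\begin{align}\label{eq:Z}
Z=\frac{2m_J}b-J\nm g^2=J\nm g^2-\frac2b\ip g{w-x_J}.
\end{align}
Expanding the square gives
\begin{align*}
\nm{w^+-x^*}^2=\nm{w-x^*}^2-2bJ\ip g{x_J-x^*}+b^2JZ.
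\end{align*}
By convexity, it suffices to prove
\begin{align}\label{eq:goal}
b^2JZ\le\frac{bN}8\Delta+\frac J{16N}\nm{w-x_J}^2.
\end{align}

\emph{Step 2: a recursion.}
For $j<J$, (R1) gives
\begin{align*}
m_{j+1}=r_j(m_j-a_j)+b\nm{g_{j+1}}^2+\frac{bj}2\bigl(\nm{g_{j+1}}^2-\nm{g_j}^2+\nm{y_j}^2\bigr).
\end{align*}
Set $Y_j=2m_j/b-(j+1)\nm{g_j}^2$. Since $r_j(j+1)-j=-(\xi-1)r_j$, we obtain
\begin{align}\label{eq:Y}
Y_{j+1}=r_jY_j-(\xi-1)r_j\nm{g_j}^2+j\nm{y_j}^2-\frac{2r_ja_j}b.
\end{align}
Let $P_j=r_jr_{j+1}\cdots r_{J-1}$, with $P_J=1$, and let $S=\sum_{j<J}P_j\nm{g_j}^2$.
By (R3), $\lvert Y_1\rvert\le\nm{g_1}^2$. Solving \eqref{eq:Y} and using \eqref{eq:step} yields
\begin{align}\label{eq:YJ}
-P_1\nm{g_1}^2-\frac{2\Delta}b\le Y_J+(\xi-1)S\le P_1\nm{g_1}^2+2L\Delta.
\end{align}

Because $1\le\xi\le2$,
\begin{align*}
\frac{j(j+1)}{J(J+1)}\le P_j\le\frac jJ,\qquad\text{so}\qquad
\frac{J-1}3\le\sum_{j<J}P_j\le\frac{J-1}2.
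\end{align*}
The Cauchy--Schwarz inequality and \eqref{eq:step} give
\begin{align*}
P_j\nm{g_j-g}^2\le\frac jJ\Bigl(\sum_{l=j}^{J-1}\frac1l\Bigr)\Bigl(\sum_{l=j}^{J-1}l\nm{y_l}^2\Bigr)\le2L\Delta\,\frac{J-j}J.
\end{align*}
We combine these bounds with
$\frac12\nm g^2-\nm{g_j-g}^2\le\nm{g_j}^2\le\frac32\nm g^2+3\nm{g_j-g}^2$ and obtain
\begin{gather}
P_1\nm{g_1}^2\le\tfrac32\nm g^2+6L\Delta,\nonumber\\
(J-1)\bigl(\tfrac16\nm g^2-L\Delta\bigr)\le S\le(J-1)\bigl(\tfrac34\nm g^2+3L\Delta\bigr).\label{eq:S}
\end{gather}
Since $Z=Y_J+\nm g^2$, the two sides of \eqref{eq:YJ} now give
\begin{align}
Z&\le\frac52\nm g^2+8L\Delta-(\xi-1)S,\label{eq:upper}\\
\frac{2m_J}b&\ge(J+1)\Bigl(\frac14\nm g^2-3L\Delta\Bigr)-\frac{2\Delta}b.\label{eq:lower}
\end{align}

\emph{Step 3: the case $J<n$.}
We show that a trial step is rejected only if $\nm g^2$ is controlled by $\Delta$.
By (R1), the two alternatives in (R2) imply, respectively,
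\begin{align*}
(1-r_J)(m_J-a_J)&\le b\bigl(\nm g\nm{y_J}+(J+1)\nm{y_J}^2\bigr),\\
r_J(m_J-a_J)&\le-bJ\ip{g_J^+}{y_J}\le bJ\nm g\nm{y_J}.
\end{align*}
Both $1/(1-r_J)$ and $J/r_J$ are at most $J+2\le\frac32(J+1)$.
Also, $a_J\le3\Delta$ by \eqref{eq:step}, since $r_J\ge1/3$.
In either alternative, \eqref{eq:step} therefore gives
\begin{align*}
\frac{2m_J}b\le\frac{6\Delta}b+3(J+1)\bigl(\nm g\sqrt{2L\Delta}+4L\Delta\bigr).
\end{align*}
Comparison with \eqref{eq:lower} shows that
\begin{align*}
\nm g^2\le60L\Delta+12\nm g\sqrt{2L\Delta}+\frac{32\Delta}{bJ}
\le204L\Delta+\frac12\nm g^2+\frac{32\Delta}{bJ}.
\end{align*}
Thus $\nm g^2\le408L\Delta+64\Delta/(bJ)$.
By \eqref{eq:upper}, \eqref{eq:parameters} and $N\ge10^4$,
\begin{align*}
b^2JZ\le1028\,b^2nL\Delta+160\,b\Delta\le(0.1028+0.016)\,bN\Delta,
\end{align*}
which implies \eqref{eq:goal}.

\emph{Step 4: the case $J=n$.}
If $n=1+\lceil15/(\xi-1)\rceil$, then \eqref{eq:S} gives
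\begin{align*}
(\xi-1)S\ge\frac{15S}{n-1}\ge\frac52\nm g^2-15L\Delta.
\end{align*}
Hence $Z\le23L\Delta$ by \eqref{eq:upper}, and \eqref{eq:goal} follows from \eqref{eq:parameters}.

Otherwise $n^2\ge324N$.
The second expression in \eqref{eq:Z} gives $Z\ge\frac n2\nm g^2-2\nm{w-x_J}^2/(b^2n)$.
Substituting this into \eqref{eq:upper}, we find
\begin{align*}
Z\le\frac{5Z}n+\frac{10\nm{w-x_J}^2}{b^2n^2}+8L\Delta.
\end{align*}
Since $n\ge10$, it follows that $b^2JZ\le16b^2nL\Delta+20J\nm{w-x_J}^2/n^2$.
This implies \eqref{eq:goal}, because $20/324<1/16$.
\end{proof}

\begin{proposition}\label{prop:cycle}
Let $\delta$ and $\delta^+$ be the values of $f-f^*$ at the start and at the end of a cycle.
If all iterates of the cycle lie within $\Lambda$ of $x^*$, then
\begin{align*}
\delta^+\le\frac\delta8+6\cdot10^4\,\frac{nL\Lambda^2}{N^2}.
\end{align*}
\end{proposition}
\begin{proof}
Let $w_1,\dots,w_T$ be the points $w$ of the blocks, and let $J_1,\dots,J_T$ be the block lengths.
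Let $w_{T+1}$ be the point $w^+$ of the last block, and set $V=\max_{t\le T+1}\nm{w_t-x^*}$.
All gradients at the iterates have norm at most $L\Lambda$.
Hence (R3) gives $\nm{w_1-x^*}\le\Lambda+\Lambda/N$ and $\nm{w_{t+1}-w_t^+}\le\Lambda/N$.
The latter implies
\begin{align*}
\nm{w_{t+1}-x^*}^2\le\nm{w_t^+-x^*}^2+2V\Lambda/N.
\end{align*}
We sum Proposition \ref{prop:block} over the first $t$ blocks, where $0\le t\le T$.
Since $T\le N$ and $\sum_lJ_l\le2N$, we get
\begin{align*}
\nm{w_{t+1}-x^*}^2+2b\delta^+\sum_{l\le t}J_l
&\le\Bigl(\Lambda+\frac\Lambda N\Bigr)^2+2V\Lambda+\frac{bN\delta}8+\frac{(V+\Lambda)^2}8\\
&\le6\Lambda^2+\frac{V^2}2+\frac{bN\delta}8.
\end{align*}
Maximizing over $t$ gives $V^2\le12\Lambda^2+bN\delta/4$.
Taking $t=T$ then gives $2bN\delta^+\le12\Lambda^2+bN\delta/4$, and the claim follows from \eqref{eq:parameters}.
\end{proof}

\begin{theorem}\label{thm:descent}
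Suppose that Assumption \ref{asm:convex} holds and that $\xi\in[1,2]$.
Then Algorithm \ref{alg:descent} decreases $f$ at every iteration and has the following rates.
\begin{itemize}
\item[\emph{(i)}] If $N_c=10^4\cdot2^c$ for $c=0,1,\dots$, then, for all $k\ge1$,
\begin{align*}
f(x_k)-f^*\le CLD^2\min\Bigl\{\frac1{k^{3/2}},\frac1{(\xi-1)k^2}\Bigr\}.
\end{align*}
\item[\emph{(ii)}] Let $f$ be $\mu$-strongly convex, and let every cycle use the least integer $N\ge10^4$ with $N^2\ge10^6n\kappa$.
Then each cycle divides $f-f^*$ by at least four and has at most
$C\min\{\kappa^{2/3},\sqrt{\kappa/(\xi-1)}\}$ iterations.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\psi(t)=\min\{\sqrt t,1/(\xi-1)\}$, so that $n\le19\psi(N)$.

(i) Let $\delta_c$ be the gap at the start of cycle $c$, and let $e_c=10^7LD^2\psi(N_c)/N_c^2$.
Proposition \ref{prop:cycle} gives $\delta_{c+1}\le\delta_c/8+e_c$.
Since $\delta_0\le LD^2/2\le8e_0$ and $e_c\le4e_{c+1}$, induction gives $\delta_c\le8e_c$.
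An iterate $x_k$ of cycle $c$ has $k\le4N_c$.
The function $\psi$ is nondecreasing and $\psi(t)/t^2$ is decreasing, so $\psi(N_c)/N_c^2\le16\psi(k)/k^2$.
This proves (i).

(ii) By \eqref{eq:growth}, we may take $\Lambda^2=2\delta/\mu$ in Proposition \ref{prop:cycle}.
This gives $\delta^+\le(0.125+0.12)\delta<\delta/4$.
The condition on $N$ holds as soon as $N^2\ge19\cdot10^6\kappa\psi(N)$, which gives the bound on the length of a cycle.
\end{proof}

Recursion \eqref{eq:Y} explains the role of the Kou--Dai parameter.
Its term in $\nm{g_j}^2$ is not controlled by the decrease of $f$.
That term vanishes exactly for the BFGS value $\xi=1$, and it has the favorable sign for $\xi>1$.
We also note that, by (R1) and \eqref{eq:step}, the short steps satisfy the strong Wolfe conditions with $c_1=1/3$ and $c_2=1-1/n$.
For fixed $\xi>1$, this $c_2$ is bounded away from one independently of $f$.

\subsection{Local rates on Riemannian manifolds}\label{sec:manifold}
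The vector transport in the next theorem need not be isometric or equal to the differentiated retraction.

\begin{theorem}\label{thm:manifold}
Let $R$ be a retraction on $M$, let $\mathcal T$ be a vector transport for $R$, and let $f:M\to\mathbb R$ be smooth.
Suppose that $\grad f(x^*)=0$ and that the eigenvalues of $\operatorname{Hess}f(x^*)$ lie in $[\mu,L]$, where $\mu>0$.
Let $\xi\in[1,2]$ and $\kappa=L/\mu$, and choose $N$ as in Theorem \ref{thm:descent}(ii).
Then there are $\varepsilon_0>0$ and a neighborhood $U$ of $x^*$ with the following property.
If $x_0\in U$ and all line searches are restricted to $\nm{\alpha\eta_k}\le\varepsilon_0$, then Algorithm \ref{alg:descent} is well defined, decreases $f$ at every iteration, and at least halves $f-f(x^*)$ in every cycle.
A cycle has at most $C\min\{\kappa^{2/3},\sqrt{\kappa/(\xi-1)}\}$ iterations.
\end{theorem}
\begin{proof}
\emph{Existence of the steps.}
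Let $x$ be near $x^*$, let $g=\grad f(x)$, and let $u$ be a unit descent direction. Define
\begin{gather*}
\varphi(t)=f(R_x(tu)),\qquad p(t)=\ip{\grad f(R_x(tu))}{\mathcal T_{tu}u},\\
q(t)=p(t)-\ip{\mathcal T_{tu}g}{\mathcal T_{tu}u}.
\end{gather*}
For the step $tu$, we have $\ip sy=tq(t)$ and $\rho=p(t)/q(t)$.
Also, $p(0)=\varphi'(0)<0$ and $q(0)=0$.
Let $\lambda=\ip{\operatorname{Hess}f(x)u}u$.
Because the gradient vanishes at $x^*$, each of $\varphi''$, $p'$ and $q'$ equals $(1+o(1))\lambda$ as $(x,t)\to(x^*,0)$, uniformly in $u$.

Put $t_0=-p(0)/\lambda$, which is $O(\nm g)$.
For small $\varepsilon_0$ and $x$ close to $x^*$, the following statements hold on $(0,\varepsilon_0]$.
The function $q$ is positive, and $\rho\to-\infty$ as $t\to0$.
The function $\rho$ has a unique zero $(1+o(1))t_0$, where it changes sign.
Every solution of $\rho=-j/\xi$ satisfies $t\le(2/3+o(1))t_0$. Finally,
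\begin{align*}
\varphi(t)-\varphi(0)=\lambda\bigl(\tfrac12(1+o(1))t^2-t_0t\bigr).
\end{align*}
Hence a trial step exists and decreases $f$, and the zero of $\rho$ decreases $f$ strictly more.
Proposition \ref{prop:admissible}(ii) supplies a step for line \ref{line:long}, as in the Euclidean case.
Every step that decreases $f$ has length $O(\nm g)$.

We take $\varepsilon_0$ so small that $f-f(x^*)$ is comparable to $\operatorname{dist}(\cdot,x^*)^2$ on the ball of radius $3\varepsilon_0$ about $x^*$, and that one step moves a point by at most $2\varepsilon_0$.
Let $U$ be the part of the ball of radius $\varepsilon_0$ on which $f<f(x^*)+\varepsilon_1$.
For small $\varepsilon_1>0$, all iterates and trial points stay in $U$.

\emph{Contraction.}
Suppose that the halving property fails for every $\varepsilon_1>0$.
Then there is a sequence of cycles with $\delta^+>\delta/2$ whose first iterates are at distances $\epsilon_i\to0$ from $x^*$.
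We work in normal coordinates centered at $x^*$.
In the $i$-th of these cycles, all iterates, trial points, gradients and steps are $O(\epsilon_i)$.

The search directions and trial directions are also $O(\epsilon_i)$.
The first direction differs from $-bg$ by at most $\nm g/(LN)$, and each later one has the form
\begin{align*}
\mathcal T_{\alpha\eta}\eta-s-bg^++b\xi\rho y.
\end{align*}
The last term has norm at most $bn\nm y$ for a trial step, and at most $\nm{g^+}/(LN)$ for a step from line \ref{line:long}.
The bound follows by induction over the at most $2N$ iterations.

Divide all these points and vectors by $\epsilon_i$, and divide $f-f(x^*)$ by $\epsilon_i^2$.
Along a subsequence, the block lengths and the reasons for rejecting trial steps are the same in all the cycles, and all rescaled quantities converge.
Let $A=\operatorname{Hess}f(x^*)$. For $x$ and $\eta$ of size $O(\epsilon_i)$,
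\begin{align*}
R_x(\eta)=x+\eta+O(\epsilon_i^2),\quad
\mathcal T_\eta=I+O(\epsilon_i),\quad
\grad f(x)=Ax+O(\epsilon_i^2),
\end{align*}
and the metric tends to the Euclidean one.
Relations (R1)--(R3) are equalities and non-strict inequalities that do not involve the step sizes.
The limits therefore satisfy them for the quadratic function $\frac12\ip x{Ax}$.

This function satisfies Assumption \ref{asm:convex} and is $\mu$-strongly convex.
Propositions \ref{prop:block} and \ref{prop:cycle} apply to the limits and give $\delta^+\le\delta/4$, as in Theorem \ref{thm:descent}(ii).
On the other hand, the limits satisfy $\delta^+\ge\delta/2$, and $\delta>0$ because the first iterate has norm one.
This is a contradiction.
\end{proof}

For example, Theorem \ref{thm:manifold} applies to the Rayleigh-quotient problem on the unit sphere considered in \cite{sakai}.
If the matrix has eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_d$, then $\kappa=(\lambda_d-\lambda_1)/(\lambda_2-\lambda_1)$.

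\section{Conclusion}\label{sec:conclusion}
Suitable scaling parameters and step sizes give the memoryless BFGS method the optimal iteration complexity of smooth convex minimization.
As a descent method, it attains the exponent $2/3$ of the condition number, and it attains the optimal exponent $1/2$ once the Kou--Dai parameter is fixed in $(1,2]$.
The descent results hold locally on Riemannian manifolds with any retraction and vector transport.

We have not shown that $2/3$ is the best exponent for descent steps with $\xi=1$.
The analysis also leaves open the case of a fixed $\xi<1$, the other members of the Broyden family, and a Riemannian version of Theorem \ref{thm:optimal}.

\end{document}
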